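\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\clip}{clip}

\title{Tight Guarantees for Prediction from Low-Rank Data\\ with Arbitrary Missing Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
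We consider linear prediction from examples that lie in an unknown $r$-dimensional subspace of $\R^d$ and have missing entries. The missing pattern may depend on the example in any way, provided that the visible coordinates retain a $\lambda$ fraction of the norm of every vector in the subspace. Hazan, Livni and Mansour gave a quasi-polynomial learner for this model, with a bound of $d^{O(\lambda^{-1}\log(1/\lambda\eps))}$ examples for excess loss $\eps$. We show that the order of this exponent is optimal for $\lambda\le 1/2$ and small $\eps$, even with noiseless labels. The result is unconditional for kernel and statistical query learners, and it extends to all polynomial-time learners under a standard assumption on local pseudorandom generators. For kernel learners we also find the leading constant as $\lambda\to0$. We then locate a sharp threshold. When $\lambda\ge 1/\sqrt2$, a nearest neighbor method learns in time $(1/\eps)^{O(r)}\operatorname{poly}(d)$. For every smaller $\lambda$, no kernel or statistical query learner has cost $g(r,\eps)\operatorname{poly}(d)$, whatever the function $g$.
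\end{abstract}

\section{Introduction}

Whether an entry of a dataset gets recorded often depends on the data itself. A physician orders a test because of a symptom, and a customer rates the films that she chose to watch. In such cases it is hard to defend any probabilistic model of the missing pattern. One can rely on redundancy among the features instead. If the examples lie in a low-dimensional subspace, then sufficiently many visible entries determine the hidden ones, however they were selected.

Hazan, Livni and Mansour \cite{hlm} turned this observation into a learning model. The subspace is unknown, and the only requirement on the patterns is that reconstruction from the visible entries is well conditioned, as measured by a parameter $\lambda$. Their kernel learner competes with the best linear predictor that sees complete examples. Its sample size and running time are quasi-polynomial. The authors point out that this limits its value, and they obtain efficient learning under an extra margin condition in the feature space of the kernel. To our knowledge, it has remained open whether a polynomial bound is possible in their model, and no superpolynomial lower bound was known.

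In this paper we answer that question in the negative and determine the order of the exponent. We also find the exact amount of conditioning that is needed before small rank makes the problem tractable. We first place these results among earlier work.

\textbf{Prediction with Missing Values.} Goldberg et al.\ \cite{goldberg} append the labels to the data matrix and complete it. Le Morvan et al.\ \cite{neumiss} approximate the optimal predictor for Gaussian features by a truncated Neumann series, the device that also underlies \cite{hlm}. Ayme et al.\ \cite{ayme} give minimax rates for predictors that are fitted pattern by pattern. None of these works addresses the computational cost of arbitrary value-dependent patterns.

\textbf{Completion from Nonrandom Patterns.} Chatterjee \cite{chatterjee} characterizes the sequences of patterns that permit stable low-rank completion. Liu et al.\ \cite{liu} prove exact recovery by convex programming when a conditioning requirement similar to ours holds for both the rows and the columns. The model of \cite{hlm} imposes it on one side only, and the subspace need not be identifiable.

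\textbf{Lower Bound Techniques.} Large orthogonal families are a classical obstacle for statistical queries \cite{kearns,blum} and for large margin embeddings \cite{forster}. Daniely and Vardi \cite{dv} derive many hardness results for learning from local pseudorandom generators. Our task is to place such problems inside a well-conditioned subspace. Our main construction adapts the damped clock that Harrow, Hassidim and Lloyd \cite{hhl} use to encode a computation in a linear system. It is also related to the correspondence between quantum query algorithms and span programs \cite{reichardt}.

Two questions guide the paper:
\begin{itemize}
\item Is the quasi-polynomial cost of \cite{hlm} inherent in the model?
\item For which $\lambda$ is there a learner whose cost is a fixed polynomial in the dimension, times a function of the rank and the accuracy?
\end{itemize}

\textbf{Summary of Our Contribution.} Write $k=\lambda^{-1}\log(1/\lambda\eps)$.
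\begin{itemize}
\item For $\lambda\le1/2$ and $\eps\le 1/10$, kernel and statistical query learners have cost $d^{\Omega(k)}$, already at rank $O(k)$. For kernel learners the optimal exponent is $(1/2+o(1))k$ as $\lambda\to0$. For every fixed $\lambda<1$ and unrestricted rank, it is of order $\log(1/\eps)$.
\item We reduce the sample size of \cite{hlm} to $(2r)^{O(k)}\eps^{-2}\log(2d)$. Under a pseudorandomness assumption, and at rank $d/2$, no polynomial-time learner improves the order of this exponent when $\lambda\le1/2$ and $k$ is large. Without a time limit, a polynomial number of examples suffices.
\item The second question has the threshold $\lambda=1/\sqrt2$. We give an algorithm at and above this value, and a lower bound for kernel and statistical query learners everywhere below it.
\end{itemize}

\section{Preliminaries}

This section defines the model, the classes of learners in our lower bounds, and our notation.

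\subsection{Low-Rank Prediction Model}

An example is a triple $(x,m,y)$ with features $x\in\R^d$, a mask $m\in\{0,1\}^d$ and a label $y$. Coordinate $i$ is visible if $m_i=1$. Let $D_m$ be the diagonal matrix with diagonal $m$, and let $z=D_mx$. We call $(m,z)$ the \emph{view} of the example. The learner receives views and labels of independent examples, and must predict the label from a new view.

\begin{definition}[Regularity \cite{hlm}]
Let $0<\lambda<1$. A distribution of examples is $\lambda$-regular with rank $r$ if there is a subspace $E\subseteq\R^d$ of dimension at most $r$ such that, almost surely, $x\in E$, $\norm z\le1$, and
\begin{equation}
\norm{D_mv}\ge\lambda\norm v\qquad\text{for all }v\in E.
\label{eq:reg}
\end{equation}
\end{definition}

In particular $\norm x\le1/\lambda$. Nothing else is assumed about the joint law of $x$, $m$ and $y$.

Let $\ell(\cdot,y)$ be a convex, $1$-Lipschitz loss with computable subgradients and $\Ex|\ell(0,y)|<\infty$. Define
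\[
L(h)=\Ex\,\ell(h(m,z),y),\qquad L^\ast=\min_{\norm w\le1}\Ex\,\ell(\ip wx,y).
\]
Let $0<\eps\le1/2$. A learner that knows $d,r,\lambda,\eps$ is \emph{$\eps$-accurate} if, on every $\lambda$-regular distribution with rank $r$, its output satisfies $L(h)\le L^\ast+\eps$ with probability at least $2/3$. Our upper bounds hold for every such loss. Our lower bounds use labels $y=\pm1$, and hold for both the hinge loss $\max\{0,1-ty\}$ and the absolute loss $|t-y|$.

\begin{definition}[Kernel Learner]
A kernel learner with norm bound $B$ first chooses a map $\phi$ from views to the unit ball of a Hilbert space. The choice may be random and may depend on the law of the view, but not on labels. The learner then outputs $\ip v{\phi(m,z)}$ for some $v$ with $\norm v^2\le B$. Its \emph{cost} is $B/\eps^2$, the usual sample size for this class.
\end{definition}

\begin{definition}[Statistical Query Learner \cite{kearns}]
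A statistical query (SQ) learner adaptively asks for $T$ expectations of functions of $(m,z,y)$ with values in $[-1,1]$. Each answer may have an additive error of at most $\nu$. Its \emph{cost} is $T/\nu^2+1/\eps^2$.
\end{definition}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $\one$ for the all-one vector. Norms without a subscript are Euclidean or spectral. Logarithms are natural, and $C$ denotes an absolute constant. The function $\clip$ projects a number onto $[-1,1]$. Running times count arithmetic operations. We put
\[
\tau=\frac{\lambda}{\sqrt{1-\lambda^2}},\qquad
k_+=\left\lfloor\frac{\log(4/\lambda\eps)}{2\artanh\lambda}\right\rfloor,\qquad
k_-=\left\lfloor\frac{\log(1/2\tau\eps)}{2\artanh\tau}\right\rfloor .
\]
The last quantity is defined when $\tau<1$, that is, when $\lambda<1/\sqrt2$. For $\lambda\le1/2$ and $\eps\le1/10$, both $k_+$ and $k_-$ are $\Theta(\lambda^{-1}\log(1/\lambda\eps))$. As $\lambda\to0$, both equal $(1+o(1))\log(1/\lambda\eps)/(2\lambda)$, uniformly in $\eps$.

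We call $\norm{D_mv}^2$ the \emph{visible energy} of $v$, and $\norm{v-D_mv}^2$ its \emph{hidden energy}. Condition \eqref{eq:reg} says that the visible energy is at least $\tau^2$ times the hidden energy.

\section{Algorithms}

Both of our learners minimize the empirical loss over a convex class, to additive accuracy $\eps/16$. Neither tries to recover $E$.

The first learner uses polynomials in the mask, as in \cite{hlm}. Let $k=k_+$. For a tuple $I=(i_1,\dots,i_j)\in[d]^j$ with $0\le j\le k$, write $|I|=j$ and $m_I=m_{i_1}\cdots m_{i_j}$. The predictors are
\[
h_v(m,z)=\sum_I m_I\ip{v_I}z,\qquad v_I\in\R^d,
\]
and we consider the two classes
\[
\cH_2=\Big\{h_v:\sum_I d^{|I|}\norm{v_I}^2\le36^{k+1}d^k\Big\},\qquad
\cH_1=\Big\{h_v:\sum_I\norm{v_I}\le6^{k+1}r^k\Big\}.
\]

The second learner, Algorithm \ref{alg:nn}, is meant for $\lambda\ge1/\sqrt2$. It compares two examples on the coordinates that are visible in both. Such partial distances were used for matrix completion by Eriksson, Balzano and Nowak \cite{ebn}.

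\begin{algorithm}
\caption{Neighbor Prediction}
\label{alg:nn}
\textbf{Input:} $n_0$ unlabeled views $(m^a,z^a)$, called anchors, and $n$ labeled views\\
\textbf{Output:} A predictor $h$
\begin{algorithmic}[1]
\STATE For any view $(m,z)$, let $a(m,z)$ be the first $a\in[n_0]$ that minimizes $\norm{D_mD_{m^a}(z-z^a)}$
\STATE Minimize the empirical loss over the predictors
\[
h(m,z)=2\ip wz+\ip{\theta_{a(m,z)}}{\one-2m},\qquad \norm w\le1,\quad\max_a\norm{\theta_a}_1\le\sqrt2
\]
\end{algorithmic}
\end{algorithm}

\section{Guarantees and Limits of Low-Rank Prediction}

We begin with the upper bounds and then turn to the lower bounds. All proofs are in the Appendix.

\subsection{Upper Bounds for Every $\lambda$}

Recovering $x$ from its view means solving a linear system on $E$ with spectrum in $[\lambda^2,1]$. Chebyshev iteration \cite{gv} does this with a polynomial of degree $k_+$. Bounding the coefficients of that polynomial gives the following result.

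\begin{theorem}
\label{thm:upper}
Let $0<\lambda<1$ and $k=k_+$.
\begin{enumerate}
\item[(a)] Minimization over $\cH_2$ is an $\eps$-accurate kernel learner with cost $(k+1)36^{k+1}d^k/\eps^2$. Its sample size is of the same order.
\item[(b)] Minimization over $\cH_1$ is $\eps$-accurate with $O\big((k+1)(6r)^{2k}\log(2d)/\eps^2\big)$ examples.
\item[(c)] Without a limit on running time, $O\big(d^2(k+\log(1/\eps))/(\lambda\eps)^2\big)$ examples suffice.
\end{enumerate}
The learners in (a) and (b) run in time polynomial in the sample size and $(2d)^{k+1}$.
\end{theorem}

\begin{remark}
The sample size stated in \cite{hlm} is of order $d^{2\gamma}/\eps^2$ with $\gamma=\lambda^{-1}\log(2/\lambda\eps)$. Their definition makes $\lambda$ a singular value, as in \eqref{eq:reg}, and the Neumann series then contracts by $1-\lambda^2$ per term. The rate $1-\lambda$ that they use corresponds to reading $\lambda$ as an eigenvalue. Theorem \ref{thm:upper} gives the stated order under the first reading, and improves $1/\lambda$ to $1/\sqrt\lambda$ under the second.
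\end{remark}

\subsection{Neighbor Prediction for $\lambda\ge1/\sqrt2$}

Suppose that every mask reveals at least half of the energy of every vector in $E$. Then an example can be imputed from a neighbor that agrees with it on their common visible coordinates, and the correction is linear.

\begin{lemma}
\label{lem:neighbor}
Let $m$ and $m'$ satisfy \eqref{eq:reg} with $\lambda\ge1/\sqrt2$. For all $x,x',w\in E$ with $\norm w\le1$,
\[
\big|\ip wx-2\ip w{D_mx}-\ip w{x'-2D_mx'}\big|\le\sqrt2\,\norm{D_mD_{m'}(x-x')}.
\]
\end{lemma}

\begin{theorem}
\label{thm:nn}
Let $\lambda\ge1/\sqrt2$. Algorithm \ref{alg:nn} is $\eps$-accurate with at most $(C/\eps)^{r+1}$ anchors and $(C/\eps)^{r+3}\log(2d)$ labeled examples. It runs in time $(C/\eps)^{O(r)}d^{O(1)}$, and it is a kernel learner with cost at most $(C/\eps)^{r+3}d$.
\end{theorem}

\begin{remark}
At $\lambda=1/\sqrt2$ two masks can be disjoint, so a small partial distance does not make two examples close. The linear correction in Lemma \ref{lem:neighbor} is what allows us to include this endpoint.
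\end{remark}

\subsection{Lower Bound for $\lambda<1/\sqrt2$}

Below the threshold, the mask can steer a computation while all visible values stay fixed.

\begin{definition}[Chain]
A chain of length $k$ and width $b$ consists of subspaces $V_1,\dots,V_k\subseteq\R^b$, each spanned by standard basis vectors, linear maps $U_j:V_{j-1}\to V_j$ of norm at most one, where $V_0=\R$, and a unit vector $u\in\R^b$. Its value on sign vectors $\sigma_1,\dots,\sigma_k\in\{\pm1\}^b$ is
\[
F(\sigma)=\ip u{D_{\sigma_k}U_k\cdots D_{\sigma_1}U_1(1)}.
\]
\end{definition}

\begin{lemma}
\label{lem:chain}
Let $\lambda<1/\sqrt2$, $1\le k\le k_-$ and $d\ge2+2kb$. There are masks $m(\sigma)$, computable in time $O(d)$, and a unit vector $z^0$ with the following property. For every chain of length $k$ and width $b$, there are a subspace $E$ of dimension at most $1+\sum_{j=1}^k\dim V_j$, a vector $w$ with $\norm w\le1$, and points $x(\sigma)\in E$ such that every $m(\sigma)$ satisfies \eqref{eq:reg} and
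\[
D_{m(\sigma)}x(\sigma)=z^0,\qquad \ip w{x(\sigma)}=2\eps F(\sigma).
\]
\end{lemma}

The views in Lemma \ref{lem:chain} do not depend on the chain, so unlabeled data carry no information about it. Chains that compute parities give our first lower bound.

\begin{theorem}
\label{thm:lower}
Let $\lambda<1/\sqrt2$, $1\le k\le\min\{r-1,k_-\}$ and $d\ge8k$. Every $\eps$-accurate kernel or SQ learner has cost at least
\[
\frac23\Big(\frac d{4k}\Big)^k .
\]
This holds even if $\ip wx=2\eps y$ almost surely for some $w$ with $\norm w\le1$.
\end{theorem}

\begin{remark}
\label{rem:threshold}
Fix $\lambda<1/\sqrt2$. For every $k$, the theorem applies with $r=k+1$ and with some $\eps$ that depends only on $k$. Together with Theorem \ref{thm:nn}, this shows that \emph{a kernel learner with cost $g(r,\eps)d^{O(1)}$ exists if and only if $\lambda\ge1/\sqrt2$.}
\end{remark}

\begin{remark}
\label{rem:lpn}
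For general algorithms, the same threshold follows from the hardness of noisy sparse parities. In the proof of Theorem \ref{thm:lower}, let all $\sigma_j$ equal one uniform string in $\{\pm1\}^b$, take distinct $c_1,\dots,c_k$, and flip each label with probability $1/4$. Then $L^\ast\le1-\eps$, so an $(\eps/2)$-accurate learner finds $h$ with $\Ex[y\clip(h)]\ge\eps/2$. Running time $g(r,\eps)d^{O(1)}$ would therefore distinguish noisy $k$-parities from random labels in time $g'(k)b^{O(1)}$. The known algorithms, such as \cite{valiant}, take time $b^{\Omega(k)}$.
\end{remark}

\subsection{Lower Bound for All Efficient Learners}

To treat arbitrary algorithms with noiseless labels, we use Goldreich's generator \cite{goldreich}.

\begin{assumption}[Local Pseudorandom Generators]
\label{as:prg}
There are constants $\kappa>0$ and $q_0\in\mathbb N$ such that, for every integer $q\ge q_0$, some predicate $P:\{\pm1\}^q\to\{\pm1\}$ has the following property. Draw a uniform seed $\zeta\in\{\pm1\}^N$ and $\lfloor N^{\kappa q}\rfloor$ independent uniform $q$-tuples $(i_1,\dots,i_q)$ of distinct indices. For all large $N$, every polynomial-time algorithm that is given the tuples has advantage at most $1/3$ in distinguishing the values $P(\zeta_{i_1},\dots,\zeta_{i_q})$ from independent uniform signs.
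\end{assumption}

The usual candidate for $P$ is the XOR-MAJ predicate \cite{al,ar}.

\begin{theorem}
\label{thm:prg}
Suppose that Assumption \ref{as:prg} holds. Fix $\lambda<1/\sqrt2$ and $\eps$ with $k_-\ge4q_0$. No $\eps$-accurate learner for rank $r=d/2$ uses at most $d^{\kappa k_-/16}$ examples and has training and prediction time polynomial in $d$. This holds even if $\ip wx=2\eps y$ almost surely for some $w$ with $\norm w\le1$.
\end{theorem}

\begin{remark}
The degree of the polynomial may depend on $\lambda$ and $\eps$. For fixed $\lambda\le1/2$ and small $\eps$, efficient learners at this rank thus need $r^{\Theta(k_+)}$ examples, matching Theorem \ref{thm:upper}(b). By Theorem \ref{thm:upper}(c), inefficient learners need only $O_{\lambda,\eps}(d^2)$.
\end{remark}

\subsection{Lower Bound for $\lambda$ Close to One}

Lemma \ref{lem:neighbor} rules out the chain construction above the threshold. One might hope that the problem is fully polynomial there, at least when almost all the energy is visible. A different construction shows that this hope fails once the rank is large.

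\begin{theorem}
\label{thm:all}
Fix $0<\lambda<1$ and $\eps$. Let $q=4+\lceil16\tau^2\rceil$ and $t=\lfloor2\log(1/2\eps)/\log(4q)\rfloor$, and suppose that $t>q$. If the rank is unrestricted, every $\eps$-accurate kernel or SQ learner has cost $\Omega(d^{t/q-1})$ as $d\to\infty$. The implied constant depends only on $\lambda$ and $\eps$.
\end{theorem}

\section{Discussions}

Table \ref{tab:summary} collects the bounds for kernel learners. Every lower bound in it also holds for SQ learners.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Conditioning & Rank & Exponent of $d$ & Theorems\\
\midrule
$\lambda\to0$ & $r>k_-$ & $(1+o(1))\log(1/\lambda\eps)/(2\lambda)$ & \ref{thm:upper}, \ref{thm:lower}\\
$\lambda<1/\sqrt2$ & $r>k_-$ & between $k_-$ and $k_+$ & \ref{thm:upper}, \ref{thm:lower}\\
$1/\sqrt2\le\lambda<1$ & any fixed $r$ & at most $1$ & \ref{thm:nn}\\
$1/\sqrt2\le\lambda<1$ & unrestricted & $\Theta_\lambda(\log(1/\eps))$ as $\eps\to0$ & \ref{thm:upper}, \ref{thm:all}\\
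\bottomrule
\end{tabular}
\caption{Growth of the optimal cost as $d\to\infty$ with $\lambda$ and $\eps$ fixed.}
\label{tab:summary}
\end{table}

In Theorems \ref{thm:lower}--\ref{thm:all} the complete examples have norm at most $1/\lambda$ and are linearly separable with margin $2\eps$. If nothing were hidden, $O(1/(\lambda\eps)^2)$ examples and gradient descent would suffice. Hiding the entries loses no information for someone who knows $E$. The whole increase in cost is therefore due to not knowing the subspace.

\section{Concluding Remarks}

We determined the order of the exponent for prediction from low-rank data with arbitrary missing patterns, and showed that the benefit of small rank has a threshold at $\lambda=1/\sqrt2$. The lower bounds are unconditional for kernel and SQ learners. For general algorithms they rest on Assumption \ref{as:prg} or on the hardness of noisy sparse parities.

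Several finer questions remain. Our leading constants agree only as $\lambda\to0$, and the bounds of Theorems \ref{thm:upper} and \ref{thm:all} depend differently on $1-\lambda$. We also do not know whether the exponent stays bounded as $\eps\to0$ when the rank is fixed and $\lambda<1/\sqrt2$.

\appendix

\section{Preliminary Results}

We use two standard facts. Let $\xi_1,\dots,\xi_n$ be independent uniform signs. For a class $\cH$ and independent views $(m^{(i)},z^{(i)})$, let
\[
\Rad_n(\cH)=\Ex\sup_{h\in\cH}\frac1n\sum_{i=1}^n\xi_i\,h(m^{(i)},z^{(i)}).
\]

\begin{lemma}[{\cite[Chapter 26]{ssbd}}]
\label{lem:erm}
If $\hat h$ minimizes the empirical average of a $1$-Lipschitz loss over $\cH$ to additive accuracy $\eta$, then $\Ex[L(\hat h)-\inf_{\cH}L]\le2\Rad_n(\cH)+\eta$.
\end{lemma}

\begin{lemma}[Maximal Inequality]
\label{lem:max}
The maximum of $J$ centered sub-Gaussian variables, each with variance proxy $s^2$, has expectation at most $s\sqrt{2\log J}$.
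\end{lemma}

\section{Technical Lemmas}

\begin{lemma}
\label{lem:cheb}
For $k=k_+$ there is a polynomial $\pi(u)=\sum_{j=0}^k\pi_ju^j$ such that $|1-u\pi(u)|\le\lambda\eps/2$ on $[\lambda^2,1]$ and $\sum_j|\pi_j|\le6^{k+1}$.
\end{lemma}

\begin{proof}
Let $T_j$ be the Chebyshev polynomial of degree $j$. Define
\[
R(u)=T_{k+1}\Big(\frac{1+\lambda^2-2u}{1-\lambda^2}\Big)\Big/\,T_{k+1}\Big(\frac{1+\lambda^2}{1-\lambda^2}\Big).
\]
Since $R(0)=1$, we can write $R(u)=1-u\pi(u)$. For $a\ge1$ we have $2T_j(a)=(a+\sqrt{a^2-1})^j+(a-\sqrt{a^2-1})^j$, and hence $a^j\le T_j(a)\le(2a)^j$. The same formula shows that the denominator of $R$ is at least
\[
\frac12\Big(\frac{1+\lambda}{1-\lambda}\Big)^{k+1}=\frac12e^{2(k+1)\artanh\lambda}\ge\frac2{\lambda\eps}.
\]
The numerator is at most one in absolute value on $[\lambda^2,1]$, which gives the first claim. All roots of $R$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to
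\[
R(-1)\le\Big(\frac{2(3+\lambda^2)}{1+\lambda^2}\Big)^{k+1}\le6^{k+1}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:orth}
Let $\omega$ be a random variable, let $(m(\omega),z(\omega))$ be a view, and let $f_1,\dots,f_J$ be pairwise orthogonal $\pm1$-valued functions of $\omega$. Suppose that for each $c\in[J]$ there is a $\lambda$-regular distribution with rank $r$ that has this view, has label $f_c(\omega)$, and satisfies $\ip{w_c}x=2\eps f_c(\omega)$ for some $\norm{w_c}\le1$. Then every $\eps$-accurate kernel or SQ learner has cost at least $2J/3$.
\end{lemma}

\begin{proof}
For both losses $\ell(2\eps y,y)=1-2\eps$, so a successful output has $L(h)\le1-\eps$. Both losses also satisfy $\ell(t,y)\ge1-ty$ and $\ell(t,y)\ge1-\clip(t)y$. Success on distribution $c$ thus implies
\[
\Ex[f_ch]\ge\eps\qquad\text{and}\qquad\Ex[f_c\clip(h)]\ge\eps.
\]

Consider a kernel learner. The law of $\phi$ is the same for all $c$, and we fix $\phi$. Success on $c$ requires $B\norm{\Ex[f_c\phi]}^2\ge\eps^2$. Bessel's inequality gives $\sum_c\norm{\Ex[f_c\phi]}^2\le\Ex\norm\phi^2\le1$. So success is possible for at most $B/\eps^2$ indices.

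Now consider an SQ learner, and fix its random bits. Write a query as $g_0(m,z)+yg_1(m,z)$ with $|g_1|\le1$. Let the oracle answer $\Ex g_0$ whenever this is within the tolerance, and the exact value otherwise. Follow the run in which every answer is $\Ex g_0$. By Bessel's inequality, each query of this run has $|\Ex[f_cg_1]|>\nu$ for at most $1/\nu^2$ indices. All the remaining indices lead to one common output $h$, and $\Ex[f_c\clip(h)]\ge\eps$ holds for at most $1/\eps^2$ of them.

In both cases the expected number of indices on which the learner succeeds is at most its cost. An $\eps$-accurate learner has at least $2J/3$ expected successes.
\end{proof}

\begin{lemma}
\label{lem:tree}
Let $q\ge4$, and consider a finite rooted tree in which every internal node has $q$ children. Assign a real number $s_v$ to each node $v$. Form a vector with a coordinate $\sqrt q\,s_v$ for every leaf $v$, and a coordinate $s_v-s_{v'}$ for every edge from a node $v$ to a child $v'$. At each internal node hide exactly one edge to a child, and leave all other coordinates visible. Then the visible energy $O$ and the hidden energy $H$ satisfy
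\[
O\ge\frac q4s_{\mathrm{root}}^2+\frac q{16}H.
\]
\end{lemma}

\begin{proof}
We use induction on the height. For a single leaf, $O=qs_{\mathrm{root}}^2$ and $H=0$. Otherwise let the root have value $s$ and its children have values $s_1,\dots,s_q$, with the edge to child $q$ hidden. Let $H'$ be the total hidden energy of the subtrees, so that $H=H'+(s-s_q)^2$. The induction hypothesis gives
\[
O-\frac q{16}H'\ge\sum_{i<q}\Big(\frac q4s_i^2+(s-s_i)^2\Big)+\frac q4s_q^2\ge\frac{q-1}2s^2+\frac q4s_q^2,
\]
where we used $s_i^2+(s-s_i)^2\ge s^2/2$. Since $(q-1)/2\ge3q/8$, the right side is at least
\[
\frac q4s^2+\frac q8(s^2+s_q^2)\ge\frac q4s^2+\frac q{16}(s-s_q)^2.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:neighbor}}

\begin{proof}
Define the symmetric bilinear form $\Phi_m(u,v)=2\ip u{D_mv}-\ip uv$. By \eqref{eq:reg}, both $\Phi_m$ and $\Phi_{m'}$ are positive semidefinite on $E$. Also $\Phi_m(w,w)\le\norm w^2\le1$. Put $v=x-x'$. The left side of the claim equals $|\Phi_m(w,v)|$. The Cauchy--Schwarz inequality for $\Phi_m$ gives
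\[
\Phi_m(w,v)^2\le\Phi_m(v,v)\le\Phi_m(v,v)+\Phi_{m'}(v,v)=2\sum_i(m_i+m_i'-1)v_i^2\le2\sum_im_im_i'v_i^2.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:chain}}

\begin{proof}
Let $\rho=(1-\tau)/(1+\tau)\in(0,1)$. Since $\log(1/\rho)=2\artanh\tau$ and $k\le k_-$, we have $\rho^k\ge2\tau\eps$.

\emph{The subspace and the masks.} For $s=(s_0,\dots,s_k)\in V_0\times\dots\times V_k$, define a vector $X(s)$ with coordinates
\[
X_{\mathrm{in}}=\sqrt{2\tau\rho}\,s_0,\qquad
X_{j,i,\pm}=(s_j\pm\rho U_js_{j-1})_i,\qquad
X_{\mathrm{out}}=\frac{\sqrt{2\tau\rho}}\tau\ip u{s_k},
\]
where $j\in[k]$ and $i\in[b]$. Any further coordinates are zero and visible. Let $E$ be the range of the linear map $X$. The mask $m(\sigma)$ shows the coordinate ``in'' and the coordinates $(j,i,-\sigma_{j,i})$. It hides the coordinate ``out'' and the coordinates $(j,i,\sigma_{j,i})$.

\emph{Regularity.} Take any $s$ and $\sigma$. Put $p_j=D_{\sigma_j}U_js_{j-1}$, so that $\norm{p_j}\le\norm{s_{j-1}}$. In layer $j$, the visible coordinates form the vector $s_j-\rho p_j$, and the hidden ones form $s_j+\rho p_j$. Expanding the squares and using $\rho(1+\tau)=1-\tau$, we obtain
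\begin{align*}
\norm{s_j-\rho p_j}^2-\tau^2\norm{s_j+\rho p_j}^2
&=2\tau\rho\big(\norm{s_j}^2-\norm{p_j}^2\big)+\rho(1+\tau^2)\norm{s_j-p_j}^2\\
&\ge2\tau\rho\big(\norm{s_j}^2-\norm{s_{j-1}}^2\big).
\end{align*}
The sum over $j$ telescopes. Hence the visible energy of $X(s)$ minus $\tau^2$ times its hidden energy is at least
\[
2\tau\rho\,s_0^2+2\tau\rho\big(\norm{s_k}^2-s_0^2\big)-2\tau\rho\ip u{s_k}^2\ge0.
\]
This proves \eqref{eq:reg}.

\emph{The examples.} Given $\sigma$, set $s_0=(2\tau\rho)^{-1/2}$ and $s_j=\rho D_{\sigma_j}U_js_{j-1}$. We have $s_j\in V_j$ because diagonal matrices preserve $V_j$. Let $x(\sigma)=X(s)$. Its coordinate ``in'' equals one, and all its other visible coordinates vanish. So we can take $z^0=e_{\mathrm{in}}$. Its coordinate ``out'' equals $\rho^kF(\sigma)/\tau$. The vector $w=(2\tau\eps/\rho^k)e_{\mathrm{out}}$ has norm at most one and satisfies $\ip w{x(\sigma)}=2\eps F(\sigma)$.
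\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $Q$ be the orthogonal projection onto $E$, and let $w$ attain $L^\ast$. Replacing $w$ by $Qw$, we may assume that $w\in E$. The operator $G=QD_mQ$ has spectrum in $[\lambda^2,1]$ on $E$, and $Gx=Qz$. With $\pi$ from Lemma \ref{lem:cheb}, define
\[
h^\ast(m,z)=\ip w{\pi(QD_mQ)Qz}.
\]
Then $|\ip wx-h^\ast|=|\ip w{x-\pi(G)Gx}|\le(\lambda\eps/2)\norm x\le\eps/2$. Hence $L(h^\ast)\le L^\ast+\eps/2$.

Expanding the powers of $G$ shows that $h^\ast=h_v$, where $v_\emptyset=\pi_0w$ and
\[
v_{(i_1,\dots,i_j)}=\pi_j\,w_{i_1}Q_{i_1i_2}\cdots Q_{i_{j-1}i_j}\,Qe_{i_j}.
\]
Each row of $Q$ has norm at most one. Summing over $i_j,\dots,i_1$ in this order gives $\sum_{|I|=j}\norm{v_I}^2\le\pi_j^2$, and so $h^\ast\in\cH_2$. Next put $a_i=\norm{Qe_i}$. We have $|w_i|\le a_i$, $|Q_{ii'}|\le a_ia_{i'}$ and $\sum_ia_i^2\le r$. Therefore $\norm{v_I}\le|\pi_j|a_{i_1}^2\cdots a_{i_j}^2$ and $\sum_{|I|=j}\norm{v_I}\le|\pi_j|r^j$, and so $h^\ast\in\cH_1$.

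In each part we choose $n$ so that $\Rad_n\le\eps/32$. By Lemma \ref{lem:erm} and Markov's inequality, the output is then within $3\eps/8$ of the best loss in its class with probability at least $2/3$.

(a) The map $\phi(m,z)=(k+1)^{-1/2}\big(d^{-|I|/2}m_Iz\big)_I$ has norm at most one. The class $\cH_2$ consists of the linear functions of $\phi$ whose weight has squared norm at most $B=(k+1)36^{k+1}d^k$. Hence $\Rad_n(\cH_2)\le\sqrt{B/n}$.

(b) Condition on the views, and let $Y_I=\big\Vert\sum_i\xi_im^{(i)}_Iz^{(i)}\big\Vert$. Then $\Ex Y_I\le\sqrt n$. Changing one sign changes $Y_I$ by at most $2$, so $Y_I-\Ex Y_I$ is sub-Gaussian with variance proxy $n$. There are at most $(2d)^k$ tuples $I$. Lemma \ref{lem:max} gives
\[
\Rad_n(\cH_1)=\frac{6^{k+1}r^k}n\,\Ex\max_IY_I\le\frac{6^{k+1}r^k\big(1+\sqrt{2k\log(2d)}\big)}{\sqrt n}.
\]
In (a) and (b), projected subgradient descent solves the empirical problem within the stated time.

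(c) Consider the functions of the form $h^\ast$, for all orthogonal projections $Q$ and all $\norm w\le1$, truncated to $[-1/\lambda,1/\lambda]$. Truncation does not increase the distance to $\ip wx$. Changing $Q$ and $w$ by at most $\delta$ in norm changes such a function by at most $(2k+2)6^{k+1}\delta$. Choose $\delta$ to make this $\eps/8$, and take a $\delta$-net of the parameters. Its size $J$ satisfies
\[
\log J\le(d^2+d)\log(3/\delta)=O\big(d^2(k+\log(1/\eps))\big).
\]
The resulting finite class contains a function with loss at most $L^\ast+5\eps/8$. By Lemma \ref{lem:max}, its Rademacher complexity is at most $\lambda^{-1}\sqrt{2\log(J)/n}$.
\end{proof}

\section{Proof of Theorem \ref{thm:nn}}

\begin{proof}
Let $w\in E$ attain $L^\ast$, and let $x^a$ be the complete feature vector of anchor $a$. Set $\theta_a=(w_ix^a_i)_{i\in[d]}$. Then $\norm{\theta_a}_1\le\norm w\norm{x^a}\le\sqrt2$, so these parameters define a predictor $h^\ast$ in the class $\cH$ of Algorithm \ref{alg:nn}. Lemma \ref{lem:neighbor} gives
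\[
|h^\ast(m,z)-\ip wx|\le\sqrt2\,\Delta,\qquad\Delta=\min_a\norm{D_mD_{m^a}(z-z^a)}.
\]

\emph{Approximation error.} Let $\delta=\eps/20$. Partition the ball of radius $\sqrt2$ in $E$ into at most $J=(1+4\sqrt2/\delta)^r$ cells of diameter at most $\delta$. We always have $\Delta\le2$, and $\Delta\le\delta$ if some anchor lies in the cell of $x$. If the cells have probabilities $p_c$, then the chance that no anchor lies in the cell of $x$ is $\sum_cp_c(1-p_c)^{n_0}\le J/(en_0)$. For $n_0=\lceil20J/\eps\rceil$ this gives $\Ex\Delta\le\eps/10$. Thus $\inf_{\cH}L-L^\ast$ is bounded by a nonnegative function of the anchors whose expectation is at most $\eps/7$.

\emph{Estimation error.} Condition on the anchors and on the $n$ views, and let $n_a$ of the views be assigned to anchor $a$. The term in $w$ contributes at most $2/\sqrt n$ to the Rademacher average. By Lemma \ref{lem:max}, the term in $\theta_a$ contributes at most $\sqrt2\cdot\sqrt{2n_a\log(2d)}/n$. Since $\sum_a\sqrt{n_a}\le\sqrt{n_0n}$,
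\[
\Rad_n(\cH)\le\frac2{\sqrt n}+2\sqrt{\frac{n_0\log(2d)}n}.
\]
For $n=\lceil Cn_0\log(2d)/\eps^2\rceil$, Lemma \ref{lem:erm} bounds the expected estimation error by $\eps/8$. The two error bounds are nonnegative and have total expectation below $\eps/3$. Markov's inequality now proves $\eps$-accuracy.

Finally, $\cH$ is linear in the feature map
\[
\phi(m,z)=\frac{\big(2z,\;e_{a(m,z)}\otimes(\one-2m)\big)}{\sqrt{d+4}}.
\]
This map has norm at most one and uses no labels. The weights have squared norm at most $(d+4)(1+2n_0)$. This gives the stated cost, and projected subgradient descent gives the running time.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $b=\lfloor(d-2)/2k\rfloor$. Since $d\ge8k$, we have $b\ge d/4k$. For $c=(c_1,\dots,c_k)\in[b]^k$, consider the chain with $V_j=\operatorname{span}(e_{c_j})$, $U_1(1)=e_{c_1}$, $U_je_{c_{j-1}}=e_{c_j}$ for $j\ge2$, and $u=e_{c_k}$. Its value is
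\[
f_c(\sigma)=\sigma_{1,c_1}\sigma_{2,c_2}\cdots\sigma_{k,c_k}.
\]
For uniform $\sigma$, these $b^k$ functions are pairwise orthogonal. By Lemma \ref{lem:chain}, the triples $(x(\sigma),m(\sigma),f_c(\sigma))$ form $\lambda$-regular distributions with rank $k+1\le r$. They share the view $(m(\sigma),z^0)$, and each has a vector $w_c$ in the unit ball with $\ip{w_c}x=2\eps f_c$. Lemma \ref{lem:orth} applies with $J=b^k$.
\end{proof}

\section{Proof of Theorem \ref{thm:prg}}

\begin{proof}
Let $q=\lfloor k_-/4\rfloor$, so that $q\ge q_0$ and $q\ge k_-/8$. Let $P$ be the predicate from Assumption \ref{as:prg}. Take $N=2^a$, and index the seed $\zeta$ by $\F_2^a$. We construct a chain of length $4q$ whose value is $P(\zeta_{i_1},\dots,\zeta_{i_q})$. The chain depends only on the seed, and its input depends only on the tuple. A whole index is read in one step, by the Hadamard encoding of Bernstein and Vazirani \cite{bv}.

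\emph{The chain.} Let $b=2^qN$, and index the basis of $\R^b$ by pairs $(p,c)\in\F_2^a\times\{\pm1\}^q$. For $i\in\F_2^a$, let $\sigma(i)$ be the sign vector with entry $(-1)^{i\cdot p}$ at $(p,c)$. Let $H$ be the normalized Hadamard transform acting on the index $p$. It is symmetric and orthogonal, and $S_i=HD_{\sigma(i)}H$ is the shift $e_{(p,c)}\mapsto e_{(p+i,c)}$.

We need two more kinds of orthogonal maps. The map $R_j$ sends $e_{(p,c)}$ to $e_{(p,c')}$, where $c'$ is $c$ with its $j$th entry multiplied by $\zeta_p$. The map $Z$ sends $e_{(p,c)}$ to $P(c)e_{(p,c)}$. On a vector $e_{(0,c)}$, the product $M_j=S_{i_j}R_jS_{i_j}$ multiplies $c_j$ by $\zeta_{i_j}$ and returns the first index to zero. Put $M=M_q\cdots M_1$ and $e_\ast=e_{(0,\one)}$. Then $Me_\ast=e_{(0,(\zeta_{i_1},\dots,\zeta_{i_q}))}$ and $M^2e_\ast=e_\ast$. Therefore
\[
\ip{e_\ast}{MZMe_\ast}=P(\zeta_{i_1},\dots,\zeta_{i_q}).
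\]
The product $MZM$ contains $4q$ shifts, which we number from the right. Between shifts $l-1$ and $l$ stands a map $W_l$ that is the identity, some $R_j$, or $Z$. None of the $W_l$ depends on the tuple. The required chain has $V_l=\R^b$, $U_1(1)=He_\ast$, $U_l=HW_lH$ for $l\ge2$, and $u=He_\ast$. Its $l$th input is $\sigma(i)$, where $S_i$ is the $l$th shift.

\emph{The reduction.} Apply Lemma \ref{lem:chain} with $d=2+8q2^qN$. The rank is at most $1+4qb=d/2$. The view of an example can be computed from its tuple without knowing the seed.

Suppose that a learner as in the theorem exists. For large $N$ it uses at most $d^{\kappa q/2}\le N^{\kappa q}/3$ examples. Given a challenge from Assumption \ref{as:prg}, convert the tuples into views and use the challenge bits as labels. Train on one half of the examples, and reject if the learner or its predictor exceeds the time bound. Accept if the average of $y\clip(h)$ over the other half is at least $\eps/2$.

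If the labels come from a seed, then conditionally on that seed the examples are independent draws from a $\lambda$-regular distribution with $L^\ast\le1-2\eps$. With probability at least $2/3$ the output satisfies $\Ex[y\clip(h)]\ge\eps$. By Hoeffding's inequality, we accept with probability at least $2/3-o(1)$. If the labels are uniform, we accept with probability $o(1)$. This contradicts Assumption \ref{as:prg}.
\end{proof}

\section{Proof of Theorem \ref{thm:all}}

\begin{proof}
We construct a family for Lemma \ref{lem:orth}. Each label will be a parity of $t$ bits in many different ways, and each such parity will be computed by the trees of Lemma \ref{lem:tree}.

\emph{The labels.} Let $N$ be the largest power of two with $(2q)^tN^q\le d$. For large $d$ we have $N\ge t$. Let $\F$ be the field with $N$ elements, and let $\psi:\F\to\{\pm1\}$ be a nontrivial additive character. Let $\mathcal C\subseteq\F^t$ be the Reed--Solomon code of polynomials of degree less than $q$, evaluated at $t$ distinct points. On every coset of $\mathcal C$, restriction to any $q$ positions is a bijection onto $\F^q$.

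Let $\omega$ be uniform on the dual code $\mathcal C^\perp$, and put $f_c(\omega)=\psi(c\cdot\omega)$ for $c\in\F^t$. This function depends only on the coset $c+\mathcal C$. If $c-c'\notin\mathcal C$, then $(c-c')\cdot\omega$ is uniform on $\F$, so $f_c$ and $f_{c'}$ are orthogonal. We obtain $J=N^{t-q}$ pairwise orthogonal functions.

For $u\in\F^t$, $\beta\in\{\pm1\}^t$ and $S\subseteq[t]$, let $A_{u,\beta,S}(\omega)$ be the indicator that $\psi(u_j\omega_j)=\beta_j$ for all $j\in S$. Every $u\in c+\mathcal C$ satisfies
\begin{equation}
\sum_\beta\beta_1\cdots\beta_t\,A_{u,\beta,[t]}(\omega)=\psi(u\cdot\omega)=f_c(\omega).
\label{eq:parity}
\end{equation}

\emph{The subspace.} Build a tree whose nodes $v$ carry sets $S_v\subseteq[t]$, with $S_{\mathrm{root}}=[t]$. Let $I_v$ be the $q$ smallest elements of $S_v$. A node with $|S_v|=q$ is a leaf. Any other node has one child with the set $S_v\setminus\{j\}$ for each $j\in I_v$. The tree has $q^{t-q}$ leaves and at most $2q^{t-q}$ edges.

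Fix a coset $c+\mathcal C$. Take one copy of the tree for each pair $(u,\beta)\in(c+\mathcal C)\times\{\pm1\}^t$, with a free real variable $s_v^{u,\beta}$ at each node. Form the coordinates of Lemma \ref{lem:tree} in every copy. Store the coordinate of a leaf $v$ at the position $(\beta,v,u_{I_v})$, and that of an edge $(v,v')$ at the position $(\beta,v,v',u_{I_v})$. Since $u\mapsto u_{I_v}$ is a bijection onto $\F^q$, each position is used exactly once, and the set of positions does not depend on $c$. There are at most $3q^{t-q}2^tN^q\le d$ positions, and we pad with visible zeros. Let $E_c$ be the subspace of all vectors obtained in this way.

\emph{The examples.} Put $\gamma=(q^{t-q+1}2^tN^q)^{-1/2}$. Given $\omega$, let $x\in E_c$ be the vector with
\[
s_v^{u,\beta}=\gamma A_{u,\beta,S_v}(\omega).
\]
At an internal node $v$, let $j$ be the first element of $I_v$ with $\psi(u_j\omega_j)\ne\beta_j$. If there is none, let $j$ be the first element of $I_v$. Hide the edge to the child with the set $S_v\setminus\{j\}$.

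Every visible edge coordinate is zero. Indeed, if $j$ violates its constraint, then $v$ and all its other children have value zero, because their sets contain $j$. If no element of $I_v$ violates its constraint, then all children have the same value as $v$.

The value at a leaf $v$, and the choice of the hidden edge at an internal node $v$, depend only on $\omega$ and $(\beta,v,u_{I_v})$. The view is therefore the same function of $\omega$ for every coset. Only leaves contribute to $z$, so $\norm z^2\le q\gamma^2\cdot q^{t-q}2^tN^q=1$. Summing Lemma \ref{lem:tree} over the copies, and using $q/16\ge\tau^2$, proves \eqref{eq:reg}.

\emph{The linear predictor.} Define $\Lambda(s)=\sum_{u,\beta}\beta_1\cdots\beta_t\,s_{\mathrm{root}}^{u,\beta}$. Let $X(s)\in E_c$ be the vector that corresponds to an arbitrary assignment $s$. By Cauchy--Schwarz and Lemma \ref{lem:tree},
\[
\Lambda(s)^2\le2^tN^q\sum_{u,\beta}\big(s_{\mathrm{root}}^{u,\beta}\big)^2\le2^tN^q\norm{X(s)}^2.
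\]
Hence there is a vector $w$ with $\norm w\le1$ and $\ip w{X(s)}=\Lambda(s)/\sqrt{2^tN^q}$ for all $s$. By \eqref{eq:parity}, our examples satisfy $\ip wx=\alpha f_c(\omega)$, where
\[
\alpha=\frac{\gamma N^q}{\sqrt{2^tN^q}}=\frac1{2^t\sqrt{q^{t-q+1}}}\ge(4q)^{-t/2}\ge2\eps.
\]
Take $w_c=(2\eps/\alpha)w$. Lemma \ref{lem:orth} shows that the cost is at least $\frac23N^{t-q}$. Since $N\ge\frac12\big(d/(2q)^t\big)^{1/q}$, this is $\Omega(d^{t/q-1})$.
\end{proof}

\end{document}
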